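\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tail}{\bar{\nu}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Impulse control with Parisian ruin beyond log-convex tails]{Optimal dividends with transaction costs and Parisian ruin beyond log-convex L\'evy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a spectrally negative L\'evy model with exponential Parisian ruin, a positive discount rate and a fixed transaction cost, an $(a,b)$-strategy is known to maximize dividends when the tail of the L\'evy measure is log-convex on $(0,\infty)$. We prove that log-convexity on an explicit bounded interval is enough, whatever the larger jumps are, and that no assumption on the L\'evy measure is needed once the cost exceeds an explicit threshold. If the process has a positive mean and a finite fourth moment, the threshold tends to zero with the discount rate. Examples show that the right endpoint of the interval cannot be removed and that no lower moment suffices. The optimality results extend to non-increasing bankruptcy rates that are constant below some level.
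\end{abstract}

\maketitle

\section{Introduction}

When every dividend payment carries a fixed cost, a firm has to pay in lump sums. The simplest rule is an $(a,b)$-strategy, which brings the cash level down to $a$ whenever it reaches $b$. Such a rule is optimal in the Brownian model \cite{JS}. In the presence of jumps, the optimal policy may involve several bands, with or without transaction costs \cite{AM,APP15}. For spectrally negative L\'evy processes, optimality of a simple rule has therefore been obtained from shape conditions on the L\'evy measure. Without transaction costs, following \cite{APP07}, the condition was successively a completely monotone density \cite{Lo08}, a log-convex density \cite{KRS} and a log-convex tail \cite{LR}. The impulse problem was solved for log-convex densities in \cite{Lo09}. A necessary and sufficient condition for a single band to be optimal is given in \cite{APP15}, in terms of the complete monotonicity of a function built from the candidate solution.

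Under Parisian ruin, the firm may survive for some time with a negative cash level. The singular problem was treated in \cite{CP} for deterministic delays and in \cite{R19} for exponential delays. For the impulse problem with exponential delays, Renaud \cite{R23} proved that an $(a,b)$-strategy is optimal if the tail of the L\'evy measure is log-convex. Mata \cite{Mata}, building on \cite{LiP,MR}, extended this theorem to level-dependent bankruptcy rates under the same hypothesis, which is also used in the recent work \cite{LoP} on capital injections. This hypothesis constrains jumps of every size. It excludes all L\'evy measures with an atom, and all non-zero L\'evy measures with bounded support.

We show that, under Parisian ruin, the hypothesis can be localized and often removed. Let $q>0$ be the discount rate, $p>0$ the Parisian rate, $\beta>0$ the cost and $\Phi$ the right inverse of the Laplace exponent. Put $\varphi=\Phi(q)$ and $\theta=\Phi(p+q)$. By Theorem~\ref{T:main}, an $(a,b)$-strategy is optimal in each of the following cases.
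\begin{itemize}
\item The tail is log-convex on $(0,\ell]$, for an explicit level $\ell\le\varphi^{-1}\ln(\theta/\varphi)$. The cost and the jumps larger than $\ell$ are arbitrary.
\item The cost satisfies $\beta\ge\varphi^{-1}\ln(\theta/\varphi)-\varphi^{-1}+\theta^{-1}$. The L\'evy measure is arbitrary.
\item The cost is at least a second explicit threshold. The L\'evy measure is again arbitrary. If the process has a positive mean and a finite fourth moment, this threshold tends to $0$ as $q\downarrow0$ (Corollary~\ref{C:smallq}).
\end{itemize}
The proofs cover non-increasing bankruptcy rates that are constant below some level $-d$, with $(0,\ell+d]$ in place of $(0,\ell]$. The first case thus contains the optimality theorems of \cite{R23} and \cite{Mata} for $q>0$. The key observation is that the Parisian scale function is convex on $[\ell,\infty)$ for \emph{every} spectrally negative L\'evy process. This has no analogue under classical ruin where, for paths of bounded variation, each atom of the L\'evy measure creates a concave kink. In Section~\ref{S:sharp} we show that $(0,\ell]$ cannot be replaced by $(0,\ell)$, that the first threshold cannot be multiplied by a constant smaller than one, and that the fourth moment cannot be replaced by a lower one.

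\section{The control problem and a verification lemma}

Let $X$ be a spectrally negative L\'evy process (SNLP), with non-monotone paths, relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. We write $\p_x$ and $\e_x$ when $X_0=x$, and we omit the subscript when $x=0$. The Laplace exponent is
\[
\psi(s)=\ln\e\big[\ee^{sX_1}\big]=\gamma s+\tfrac12\sigma^2s^2+\int_{(0,\infty)}\big(\ee^{-sz}-1+sz\ind_{\{z\le1\}}\big)\nu(\dd z),
\]
and $\tail(y)=\nu((y,\infty))$ is the tail of the L\'evy measure. The zero function counts as log-convex. Let $\Phi(r)$ be the largest root of $\psi(s)=r$, and let $\tau_y^+$ and $\tau_y^-$ be the first passage times of $X$ above and below $y$. Recall that $\e[\ee^{-r\tau_y^+};\tau_y^+<\infty]=\ee^{-\Phi(r)y}$ for $y\ge0$.

Fix $\beta>0$, $p>0$ and $q\ge0$, and set
\[
\varphi=\Phi(q),\qquad\theta=\Phi(p+q).
\]
\emph{We assume throughout that $\varphi>0$.} This is automatic if $q>0$, and it allows $q=0$ when $X$ drifts to $-\infty$. Note that $\varphi<\theta$. We also fix $d\in[0,\infty)$ and a non-increasing bankruptcy rate $\omega\colon\reals\to[0,p]$ such that
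\[
\omega=p\ \text{ on }(-\infty,-d),\qquad\omega=0\ \text{ on }[0,\infty).
\]
Parisian ruin with exponential delays of rate $p$ is the case $d=0$.

A strategy $\pi$ is a non-decreasing, left-continuous and adapted process $L^\pi$ of the form $L^\pi_t=\sum_{0\le s<t}\Delta L^\pi_s$, where $\Delta L^\pi_s=L^\pi_{s+}-L^\pi_s$. The controlled process is $U^\pi=X-L^\pi$. The strategy is admissible if $\Delta L^\pi_t\le\max(U^\pi_t,0)$ for all $t$. Ruin occurs when $\int_0^t\omega(U^\pi_s)\dd s$ exceeds a unit exponential variable independent of $\mathcal F_\infty$. After integrating out this variable, the performance function reads
\[
v_\pi(x)=\e_x\Big[\sum_{t\ge0}\ee^{-A^\pi_t}\big(\Delta L^\pi_t-\beta\ind_{\{\Delta L^\pi_t>0\}}\big)\Big],\qquad A^\pi_t=\int_0^t\big(q+\omega(U^\pi_s)\big)\dd s.
\]
For $d=0$ this is the performance function of \cite{R23}; see the proof of Lemma~2.1 there. Admissibility gives $L^\pi_{t+}\le\sup_{s\le t}\max(X_s,0)$, so that
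\begin{equation}\label{E:finite}
\e_x\Big[\sum_{t\ge0}\ee^{-qt}\Delta L^\pi_t\Big]\le\max(x,0)+\int_0^\infty\ee^{-\varphi y}\dd y<\infty.
\end{equation}
Hence $v_\pi$ is well defined in $[-\infty,\infty)$. The value function $v_\ast$ is the supremum of $v_\pi$ over admissible strategies, and $\pi$ is optimal if $v_\pi=v_\ast$ on $\reals$. We write $A_t=\int_0^t(q+\omega(X_s))\dd s$ for the uncontrolled process.

Since the L\'evy measure is arbitrary, we use a verification lemma that requires no differentiability.

\begin{lemma}\label{L:verif}
Let $w\colon\reals\to[0,\infty)$ be continuous and such that
\begin{align}
\e_x\big[\ee^{-A_t}w(X_t)\big]&\le w(x), && x\in\reals,\ t\ge0,\label{E:exc}\\
w(y)-w(x)&\ge y-x-\beta, && 0\le x\le y.\label{E:imp}
\end{align}
Then $w\ge v_\ast$.
\end{lemma}

\begin{proof}
Let $\pi$ be admissible. If, with positive probability, it makes infinitely many payments in a bounded time interval, then $v_\pi(x)=-\infty$, by \eqref{E:finite} and because $A^\pi_t\le(p+q)t$. Otherwise its payment times are stopping times $T_1<T_2<\cdots$ tending to infinity, with $T_n=\infty$ if there are fewer than $n$ payments. Below, terms indexed by an infinite time are zero.

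By \eqref{E:exc} and the Markov property, $\ee^{-A_t}w(X_t)$ is a non-negative right-continuous supermartingale. Put $m_n=\e_x[\ee^{-A^\pi_{T_n}}w(U^\pi_{T_n})]$. Optional stopping gives $m_1\le w(x)$. On $(T_n,T_{n+1}]$ we have $U^\pi_t=U^\pi_{T_n+}+X_t-X_{T_n}$. The strong Markov property, optional stopping and \eqref{E:imp} therefore give
\[
m_{n+1}\le\e_x\big[\ee^{-A^\pi_{T_n}}w(U^\pi_{T_n+})\big]\le m_n-\e_x\big[\ee^{-A^\pi_{T_n}}(\Delta L^\pi_{T_n}-\beta)\big].
\]
We sum over $n$, use $m_n\ge0$, and apply monotone convergence separately to the dividends and to the costs. This yields $v_\pi(x)\le w(x)$.
\end{proof}

\section{A family of impulse strategies}

Let $W=W^{(q)}$ be the $q$-scale function. It vanishes on $(-\infty,0)$, it is continuous and increasing on $[0,\infty)$, and $\int_0^\infty\ee^{-sx}W(x)\dd x=1/(\psi(s)-q)$ for $s>\varphi$. We denote its right derivative by $W'$. We use the following standard facts; see \cite[Chapter~8]{Kyp} and \cite{KKR}.

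\begin{enumerate}
\item[(F1)] We have $W(x)\le\ee^{\varphi x}/\psi'(\varphi)$. For $0<x<y$ and $\tau=\tau_0^-\wedge\tau_y^+$, we have $\e_x[\ee^{-q\tau};\tau_y^+<\tau_0^-]=W(x)/W(y)$, and
\begin{equation}\label{E:harmonic}
f(x)=\e_x\big[\ee^{-q\tau}f(X_\tau)\big]
\end{equation}
holds for $f(x)=\ee^{\varphi x}$ and for $f=W(\cdot+u)$, $u\ge0$.
\item[(F2)] For $x,z\le y$,
\[
\int_0^\infty\ee^{-qt}\,\p_x(X_t\in\dd z,\,t<\tau_y^+)\,\dd t=\big(\ee^{-\varphi(y-x)}W(y-z)-W(x-z)\big)\dd z.
\]
\item[(F3)] Let $\mathbf n$ be the measure of the excursions of $X$ away from its supremum, with length $\zeta$ and height $\bar\epsilon$. The exponential formula, applied to the exit identity in (F1), shows that $W$ is locally Lipschitz on $(0,\infty)$ and that
\[
k(x):=\frac{W'(x)}{W(x)}=\varphi+\mathbf n\big(\ee^{-q\zeta};\,\zeta<\infty,\ \bar\epsilon>x\big),\qquad x>0.
\]
Thus $k$ is non-increasing, right-continuous and at least $\varphi$. If $\psi'(0+)>0$, then $k\le\varphi+k_0$, where $k_0(x)=W^{(0)\prime}(x)/W^{(0)}(x)=\mathbf n(\bar\epsilon>x)$.
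\item[(F4)] If $X$ has unbounded variation, $W'$ is continuous on $(0,\infty)$. If $X$ has bounded variation and drift $c$, then $W(0)=1/c$ and
\[
cW'(x)=qW(x)+\int_{(0,\infty)}\big(W(x)-W(x-z)\big)\nu(\dd z),\qquad x>0,
\]
so that $W'(x-)-W'(x)=\nu(\{x\})/c^2$.
\end{enumerate}

The Parisian scale function, denoted by $Z_{p,q}$ in \cite{R23}, is
\[
Z(x)=p\int_0^\infty\ee^{-\theta y}W(x+y)\dd y=p\,\ee^{\theta x}\int_x^\infty\ee^{-\theta y}W(y)\dd y,\qquad x\in\reals.
\]
It equals $\ee^{\theta x}$ for $x\le0$, and $Z'=\theta Z-pW$ on $(0,\infty)$. Up to normalization, the function $H$ of the next lemma is the scale function used in \cite{LiP,MR}. We need to know that it is a mixture of translates of $Z$.

\begin{lemma}\label{L:H}
There is a function $H\colon\reals\to(0,\infty)$, with $H(0)=1$, such that
\begin{equation}\label{E:passage}
\e_x\big[\ee^{-A_{\tau_y^+}};\tau_y^+<\infty\big]=\frac{H(x)}{H(y)},\qquad x\le y.
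\end{equation}
It has the following properties.
\begin{enumerate}
\item[(a)] $\ln H$ is concave with slopes in $[\varphi,\theta]$, and $H$ satisfies \eqref{E:exc}.
\item[(b)] $H=\int Z(\cdot+u)\rho(\dd u)$ for a finite non-zero measure $\rho$ on $[0,d]$. If $d=0$, then $H=Z$.
\item[(c)] $H$ is continuously differentiable on $[0,\infty)$. On this half-line, $H'=\theta H-pV$ with $V=\int W(\cdot+u)\rho(\dd u)$, and
\begin{equation}\label{E:growth}
H'(x)\ge\varphi\ee^{\varphi x},\qquad H(x)\le K\ee^{\varphi x},\qquad\text{where }K=\frac{p}{(\theta-\varphi)\psi'(\varphi)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(x,y)$ be the left-hand side of \eqref{E:passage}. As $X$ has no positive jumps, $h(x,z)=h(x,y)h(y,z)$ for $x\le y\le z$. Also $\ee^{-\theta(y-x)}\le h(x,y)\le\ee^{-\varphi(y-x)}$, with equality on the left if $y<-d$. This gives $H$ and the bounds on the slopes, and it shows that $\ee^{-\theta x}H(x)$ is constant on $(-\infty,-d]$. Since $\omega$ is non-increasing, $h(x,x+\delta)$ is non-decreasing in $x$ for each $\delta>0$, so $\ln H$ is concave. The Markov property and \eqref{E:passage} give $H(x)\ge\e_x[\ee^{-A_t}H(X_t);t<\tau_y^+]$. Letting $y\to\infty$ completes the proof of (a).

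For (b), we start from the identity $\ee^{-qT}-\ee^{-A_T}=\int_0^T\ee^{-qt}\omega(X_t)\ee^{-(A_T-A_t)}\dd t$ with $T=\tau_y^+$. Taking expectations on $\{T<\infty\}$ and using (F2), we get
\[
\ee^{-\varphi(y-x)}H(y)-H(x)=\ee^{-\varphi(y-x)}G(y)-G(x),\qquad G(x)=\int_\reals W(x-z)\omega(z)H(z)\dd z.
\]
Here $G$ is finite because $\theta>\varphi$. Hence $\ee^{-\varphi x}(H-G)(x)$ is constant. For $x<-d$ we have $G(x)=pH(x)\int_0^\infty\ee^{-\theta z}W(z)\dd z=H(x)$. So $H=G$ everywhere, that is,
\[
H(x)=p\int_0^\infty\ee^{-\theta z}W(x+z)f(z)\dd z,\qquad f(z)=\ee^{\theta z}H(-z)\,\omega(-z)/p.
\]
By (a), $f$ is non-decreasing on $(0,\infty)$, and it is constant on $(d,\infty)$. Thus $f(z)=\int_{[0,z]}\ee^{\theta u}\rho(\dd u)$ almost everywhere, for a finite measure $\rho$ on $[0,d]$, and Tonelli's theorem gives (b). If $d=0$, then $f=1$ and $\rho=\delta_0$.

The formula for $H'$ follows from (b), and the first bound in \eqref{E:growth} follows from (a). Finally, $Z(x)\le K\ee^{\varphi x}$ by (F1), and $Z(u)\ge\ee^{\varphi u}$ for $u\ge0$ by (a) in the case $d=0$. Therefore $H(x)\le K\ee^{\varphi x}\int Z(u)\rho(\dd u)=K\ee^{\varphi x}$.
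\end{proof}

In particular, $H'$ is locally Lipschitz on $(0,\infty)$, with the right-continuous right derivative
\begin{equation}\label{E:second}
H''=\theta H'-pV'=\int Z''(\cdot+u)\rho(\dd u),\qquad\text{where }Z''=\theta Z'-pW'.
\end{equation}

For $0\le a<b$, the $(a,b)$-strategy makes a payment bringing the controlled process to $a$ whenever it is at or above $b$. Its performance function $v_{a,b}$ is computed as in \cite{Lo09,R23,Mata}.

\begin{lemma}\label{L:perf}
Let $J(a,b)=(b-a-\beta)/(H(b)-H(a))$. Then $v_{a,b}(x)=J(a,b)H(x)$ for $x\le b$, and $v_{a,b}(x)=x-b+J(a,b)H(b)$ for $x>b$.
\end{lemma}

\begin{proof}
For $x\le b$, the strong Markov property and \eqref{E:passage} give
\[
v_{a,b}(x)=\frac{H(x)}{H(b)}(b-a-\beta)\sum_{j\ge0}\Big(\frac{H(a)}{H(b)}\Big)^j=J(a,b)H(x).
\]
For $x>b$, the first payment is larger by $x-b$ than it is when starting from $b$.
\end{proof}

We call $(a,b)$ a \emph{best pair} if it maximizes $J$ over $0\le a<b$. Define the increasing function
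\[
B(x)=\tfrac{\ee}{2}K\varphi x^2\ee^{\varphi x},\qquad x\ge0.
\]

\begin{lemma}\label{L:best}
Best pairs exist and $\max J=1/\xi$ for some $\xi\in(0,\infty)$. We have
\begin{equation}\label{E:I}
I(x,y):=\int_x^y\Big(1-\frac{H'(z)}{\xi}\Big)\dd z\le\beta,\qquad0\le x\le y,
\end{equation}
with equality exactly at the best pairs. Every best pair $(a,b)$ satisfies $b-a>\beta$, $H'(b)=\xi$ and $\beta\le B(b)$.
\end{lemma}

\begin{proof}
The function $J$ is positive exactly when $b-a>\beta$. On $\{b-a\ge\beta\}$ it is continuous and, by \eqref{E:growth}, at most $b/(\beta\varphi\ee^{\varphi(b-\beta)})$, which tends to $0$ as $b\to\infty$. So it has a positive maximum $1/\xi$, and \eqref{E:I} is a rewriting of $J\le1/\xi$.

Let $(a,b)$ be a best pair. As $b$ maximizes $I(a,\cdot)$, we have $H'(b)=\xi$. For $x\in[a,b]$, we have $I(x,b)=\beta-I(a,x)\ge0$, that is, $H(b)-H(x)\le\xi(b-x)$. Since $\ln H$ is concave and $H(b)\ge1$,
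\[
1-\frac{H'(x)}{H'(b)}\le1-\frac{H(x)}{H(b)}\le\xi(b-x).
\]
Integration over $[a,b]$ gives $\beta\le\xi b^2/2$. For $y>b$ we have $I(b,y)=I(a,y)-\beta\le0$, so $\xi\le H(y)/(y-b)$. Taking $y=b+1/\varphi$ and using \eqref{E:growth}, we get $\xi\le\ee K\varphi\ee^{\varphi b}$. Hence $\beta\le B(b)$.
\end{proof}

Part (a) of the next lemma is Loeffen's criterion \cite{Lo08,Lo09}; see \cite[Theorem~5.1]{Mata} for level-dependent rates. Those proofs use the generator. To dispense with smoothness, we use instead the classical idea that an increasing concave function of a harmonic function is excessive; see \cite{DK} for diffusions.

\begin{lemma}\label{L:criterion}
\begin{enumerate}
\item[(a)] If $(a,b)$ is a best pair and $H$ is convex on $[b,\infty)$, then the $(a,b)$-strategy is optimal.
\item[(b)] If the $(a,b)$-strategy is optimal, then $(a,b)$ is a best pair and $H'\ge H'(b)$ on $[b,\infty)$.
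\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_{a,b}$.

(a) For $0\le x\le y$, we have $y-x-(v(y)-v(x))=I(x\wedge b,y\wedge b)\le\beta$, which is \eqref{E:imp}. The ratio $v'/H'$, defined almost everywhere, equals $1/H'(b)$ on $(-\infty,b]$ and $1/H'$ on $[b,\infty)$, so it is non-increasing. Consequently, for $y\ge b$ and $x\in\reals$,
\[
v(x)\le\alpha_y+\frac{H(x)}{H'(y)},\qquad\alpha_y=v(y)-\frac{H(y)}{H'(y)},
\]
with equality when $y=\max(x,b)$. Letting $x\to-\infty$ shows that $\alpha_y\ge0$. Each function $\alpha_y+H/H'(y)$ therefore satisfies \eqref{E:exc}, and so does their infimum $v$. Lemma~\ref{L:verif} applies.

(b) Since $v_{a,b}(0)=J(a,b)$, the pair is best. Starting from $x\le y$, one may wait until $\tau_y^+$ and then follow the $(a,b)$-strategy. Optimality thus gives $v(x)\ge v(y)H(x)/H(y)$. So $v/H$ is non-increasing, and differentiation yields $H\le vH'$ on $(b,\infty)$. On the other hand, $I(b,x)\le0$ means that $v(x)\le H(x)/\xi$ for $x>b$. Hence $H'\ge\xi$ on $(b,\infty)$.
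\end{proof}

\section{The shape of the scale function}

We now look for the region where $H$ is convex. Define
\begin{equation}\label{E:ell}
\ell=\inf\Big\{x>0\colon\frac{W(x)}{W'(x)}\ge\frac1\varphi-\frac1\theta\Big\},\qquad\bar\ell=\frac1\varphi\ln\frac\theta\varphi.
\end{equation}
The inequality in \eqref{E:ell} is equivalent to
\begin{equation}\label{E:k}
k(x)\le\frac{\theta\varphi}{\theta-\varphi}=\varphi+\frac{\varphi^2}{\theta-\varphi}.
\end{equation}
By (F3), it holds for every positive $x\ge\ell$. The next lemma makes no assumption on $\nu$.

\begin{lemma}\label{L:convex}
\begin{enumerate}
\item[(a)] $H''(x)>0$ for every positive $x\ge\ell$.
\item[(b)] $\ell\le\bar\ell$.
\item[(c)] $(H'-\theta)/W$ is non-decreasing on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{E:second}, it is enough to consider $Z$. From $k\ge\varphi$ we get $W'(x+y)\ge\varphi\ee^{\varphi y}W(x)$ for $y\ge0$. Hence
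\[
Z'(x)=p\int_0^\infty\ee^{-\theta y}W'(x+y)\dd y\ge\frac{p\varphi}{\theta-\varphi}W(x),
\]
and the inequality is strict if $k(x)>\varphi$, by right-continuity. Therefore
\[
Z''(x)=\theta Z'(x)-pk(x)W(x)\ge pW(x)\Big(\frac{\theta\varphi}{\theta-\varphi}-k(x)\Big)\ge0.
\]
The first inequality is strict if $k(x)>\varphi$, and the second one is strict if $k(x)=\varphi$.

For (b) and (c), suppose that $f$ satisfies \eqref{E:harmonic} for all $0<x<y$, and that $f\le\kappa$ on $(-\infty,0]$ for some $\kappa\ge0$. Put $r=W(x)/W(y)$. By (F1), $\e_x[\ee^{-q\tau};\tau_0^-<\tau_y^+]\le1-r$, so $f(x)\le rf(y)+\kappa(1-r)$. In other words, $(f-\kappa)/W$ is non-decreasing on $(0,\infty)$.

Take first $f(x)=\ee^{\varphi x}$ and $\kappa=1$. The logarithmic derivative of $(\ee^{\varphi x}-1)/W(x)$ is then non-negative, so $k(x)\le\varphi/(1-\ee^{-\varphi x})$. At $x=\bar\ell$ this is \eqref{E:k}, which proves (b).

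Take next $f=\theta H-pV$ on $\reals$ and $\kappa=\theta$. Both $H$ and $V$ are mixtures of the functions $W(\cdot+u)$, $u\ge0$, so $f$ satisfies \eqref{E:harmonic}. On $(-\infty,0]$ we have $f\le\theta H\le\theta$. As $f=H'$ on $(0,\infty)$, this proves (c).
\end{proof}

It remains to understand $H$ on $(0,\ell)$. We rely on Theorem~1.2 of Loeffen and Renaud \cite{LR}: \emph{if an SNLP has a log-convex tail on $(0,\infty)$, then for every $r\ge0$ its $r$-scale function has a log-convex derivative on $(0,\infty)$.} Here is the local consequence that we need. Since sums of log-convex functions are log-convex, its hypothesis holds whenever $\tail$ is log-convex on $(0,R)$.

\begin{lemma}\label{L:local}
Let $0<R<\infty$. If $q+\tail$ is log-convex on $(0,R)$, then $W'$ is convex on $(0,R)$.
\end{lemma}

\begin{proof}
Let $N=q+\tail$ on $(0,R)$ and $N=q+\tail(R-)$ on $[R,\infty)$. This function is non-increasing and log-convex. For $\varepsilon>0$, the function $N_\varepsilon(y)=\ee^{-\varepsilon y}N(y)$ is log-convex, decreases to $0$ and satisfies $\int_0^1yN_\varepsilon(y)\dd y<\infty$. It is therefore the tail of a L\'evy measure. The difference $N_\varepsilon-\tail$ is integrable near $0$ and bounded away from $0$, so
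\[
\psi_\varepsilon(s)=\psi(s)-s\int_0^\infty\ee^{-sy}\big(N_\varepsilon(y)-\tail(y)\big)\dd y
\]
is the Laplace exponent of an SNLP with tail $N_\varepsilon$. Its paths are not monotone, because $(\psi_\varepsilon(s)-\psi(s))/s\to0$ as $s\to\infty$. Let $W_\varepsilon$ be its $\varepsilon$-scale function. By \cite{LR}, $W_\varepsilon'$ is convex.

Put $D_\varepsilon=N_\varepsilon+\varepsilon-q-\tail$. For large $s$,
\[
\frac1{\psi_\varepsilon(s)-\varepsilon}-\frac1{\psi(s)-q}=\Big(\int_0^\infty\ee^{-sy}D_\varepsilon(y)\dd y\Big)\cdot\frac1{\psi_\varepsilon(s)-\varepsilon}\cdot\frac s{\psi(s)-q}.
\]
Hence $W_\varepsilon-W=D_\varepsilon*W_\varepsilon*\dd W$ almost everywhere, where $\dd W$ is the Stieltjes measure of $W$ on $[0,\infty)$. By continuity,
\[
\sup_{[0,R]}|W_\varepsilon-W|\le W_\varepsilon(R)\,W(R)\int_0^R|D_\varepsilon(y)|\dd y.
\]
On $(0,R)$ we have $|D_\varepsilon(y)|\le\varepsilon+\varepsilon y(q+\tail(y))$, so the integral tends to $0$ with $\varepsilon$. The last display then shows that $W_\varepsilon(R)$ stays bounded, and next that $W_\varepsilon\to W$ uniformly on $[0,R]$.

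For $\delta>0$, the function $(W_\varepsilon(\cdot+\delta)-W_\varepsilon)/\delta$ is convex. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ shows that $W'$ is convex on $(0,R)$.
\end{proof}

\begin{lemma}\label{L:unimodal}
If $q+\tail$ is log-convex on $(0,\ell+d]$, there is $c^\ast\in[0,\ell]$ such that $H'$ is strictly decreasing on $[0,c^\ast]$ and strictly increasing on $[c^\ast,\infty)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:convex}(a), we may assume that $\ell>0$. A convex function on $(0,\ell+d]$ has no downward jump, not even at the right endpoint. So $\nu$ has no atom in this interval. By (F4) and Lemma~\ref{L:local}, $W'$ is continuous and convex on $(0,\ell+d]$. Thus $V'$ is continuous and convex on $(0,\ell]$. There is then $m\in[0,\ell]$ such that $V'$ is strictly decreasing on $(0,m)$ and non-decreasing on $(m,\ell]$.

By \eqref{E:second}, the function $F(x)=\ee^{-\theta x}H''(x)$ is continuous on $(0,\ell]$ and locally absolutely continuous on $(0,\ell)$, with
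\[
F'(x)=-p\,\ee^{-\theta x}V''(x)\qquad\text{almost everywhere.}
\]
So $F$ is strictly increasing on $(0,m)$ and non-increasing on $(m,\ell]$. By Lemma~\ref{L:convex}(a), $F(\ell)>0$. Hence there is $c^\ast\in[0,m]$ such that $F<0$ on $(0,c^\ast)$ and $F>0$ on $(c^\ast,\ell]$. Finally, $F>0$ on $[\ell,\infty)$, again by Lemma~\ref{L:convex}(a).
\end{proof}

\section{Optimality}

We can now state the main result. It involves the two thresholds
\[
\beta_0=\frac1\varphi\ln\frac\theta\varphi-\frac1\varphi+\frac1\theta,\qquad\beta_1=B(\ell).
\]
Recall that $H=Z$ and $d=0$ in the case of Parisian ruin.

\begin{theorem}\label{T:main}
Let $X$ be an SNLP with $\Phi(q)>0$, and let $(a^\ast,b^\ast)$ be a best pair. Assume that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\tail$, or merely $q+\tail$, is log-convex on the bounded interval $(0,\ell+d]$;
\item[(ii)] $\beta\ge\beta_0$;
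\item[(iii)] $b^\ast\ge\ell$, which is the case whenever $\beta\ge\min(\beta_1,\ell)$.
\end{enumerate}
Then the $(a^\ast,b^\ast)$-strategy is optimal and
\begin{equation}\label{E:value}
v_\ast(x)=
\begin{cases}
\dfrac{H(x)}{H'(b^\ast)}&\text{for }x\le b^\ast,\\[3mm]
x-b^\ast+\dfrac{H(b^\ast)}{H'(b^\ast)}&\text{for }x>b^\ast.
\end{cases}
\end{equation}
Under {\rm(i)}, the best pair is unique. Under {\rm(ii)}, one can take $a^\ast=0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{L:perf} and~\ref{L:best}, the right-hand side of \eqref{E:value} is $v_{a^\ast,b^\ast}$. By Lemma~\ref{L:criterion}(a), it is enough to show that $H$ is convex on $[b^\ast,\infty)$.

Assume (i). By Lemma~\ref{L:unimodal} and \eqref{E:growth}, the set $\{x\ge0\colon H'(x)<\xi\}$ is a bounded interval, and $H'>\xi$ outside its closure. This interval is not empty, since $\beta>0$, so it contains $c^\ast$. Its endpoints form the only maximizer of $I$. Thus the best pair is unique and $b^\ast>c^\ast$, which gives the convexity.

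Assume (ii). If we had $\xi<\theta$, then \eqref{E:growth} would give
\[
\beta=I(a^\ast,b^\ast)<\int_{a^\ast}^{b^\ast}\Big(1-\frac{\varphi\ee^{\varphi x}}\theta\Big)\dd x\le\int_0^{\bar\ell}\Big(1-\frac{\varphi\ee^{\varphi x}}\theta\Big)\dd x=\beta_0,
\]
a contradiction. So $H'(b^\ast)=\xi\ge\theta$. By Lemma~\ref{L:convex}(c), on $[b^\ast,\infty)$ the function $H'-\theta$ is the product of $W$ and a non-negative non-decreasing function. It is therefore non-decreasing. The same lemma gives $H'(x)-\theta\le(\xi-\theta)W(x)/W(b^\ast)\le\xi-\theta$ for $0<x\le b^\ast$. Hence $I(0,b^\ast)\ge I(a^\ast,b^\ast)$, and $(0,b^\ast)$ is also a best pair.

Under (iii), the convexity follows from Lemma~\ref{L:convex}(a). Finally, Lemma~\ref{L:best} gives $b^\ast>\beta$ and $B(b^\ast)\ge\beta$. So $b^\ast\ge\ell$ if $\beta\ge\ell$ or if $\beta\ge B(\ell)$.
\end{proof}

\begin{remark}
In \cite[Theorem~4.1]{R23}, the second line of \eqref{E:value} is printed with $Z_{p,q}(a^\ast)$ in the numerator. It should read $Z_{p,q}(b^\ast)$, as continuity at $b^\ast$ shows.
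\end{remark}

\begin{remark}
If $q>0$, the concavity of $\Phi$ gives $\theta/\varphi\le1+p/q$. Hence
\[
\ell\le\frac1{\Phi(q)}\ln\Big(1+\frac pq\Big),\qquad\beta_0\le\frac1{\Phi(q)}\Big(\ln\Big(1+\frac pq\Big)-\frac p{p+q}\Big).
\]
Consider, for example, a Cram\'er--Lundberg process with premium rate $c$ and claim intensity $\lambda$, under Parisian ruin. Then $\Phi(q)\ge q/c$. If the claims have a log-convex tail and are capped at a policy limit larger than $(c/q)\ln(1+p/q)$, condition (i) holds, although the tail of the capped claims is not log-convex. For an arbitrary claim distribution, $k(0+)=(\lambda+q)/c$ by (F4). So $\ell=0$ as soon as $1/\varphi-1/\theta\le c/(\lambda+q)$, which holds for small $p$, and an $(a,b)$-strategy is then optimal for every cost.
\end{remark}

The threshold $\beta_1$ is the useful one when the discount rate is small.

\begin{corollary}\label{C:smallq}
Fix $X$ and $\omega$. Assume that $\mu=\psi'(0+)>0$ and that $\int_{(1,\infty)}z^r\nu(\dd z)<\infty$ for an integer $r\ge4$. Then $\beta_1=o(q^{1-4/r})$ as $q\downarrow0$. In particular, for every $\beta>0$ there is $q_0>0$ such that an $(a,b)$-strategy is optimal for all $q\in(0,q_0)$ and all costs at least $\beta$.
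\end{corollary}

\begin{proof}
We first show that, for any integer $r\ge2$,
\begin{equation}\label{E:moment}
\mu>0\ \text{ and }\ \int_{(1,\infty)}z^r\nu(\dd z)<\infty\qquad\Longrightarrow\qquad k_0(x)=o(x^{-r})\ \text{ as }x\to\infty.
\end{equation}
The function $\psi(s)/s=\mu+\sigma^2s/2+\int_0^\infty(1-\ee^{-sy})\tail(y)\dd y$ is at least $\mu$, and its first $r-1$ derivatives are bounded near $s=0$. Its reciprocal is the Laplace transform of $\dd W^{(0)}$. Hence $\int y^{r-1}W^{(0)}(\dd y)<\infty$. As $k_0$ is non-increasing and $W^{(0)}$ is increasing,
\[
k_0(x)\,W^{(0)}(x/2)\,(x/2)^r\le\int_{x/2}^xy^{r-1}W^{(0)}(\dd y)\longrightarrow0,
\]
which proves \eqref{E:moment}.

As $q\downarrow0$, we have $\varphi\sim q/\mu$, $\theta\to\Phi(p)>0$ and $K\to p/(\mu\Phi(p))$. For each $\varepsilon>0$, \eqref{E:moment} gives $k_0(\varepsilon\varphi^{-2/r})=o(\varphi^2)$. Since $k\le\varphi+k_0$, inequality \eqref{E:k} holds at $x=\varepsilon\varphi^{-2/r}$ for small $q$. So $\ell=o(\varphi^{-2/r})$. It follows that $\varphi\ell\to0$ and $B(\ell)=o(\varphi^{1-4/r})$.
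\end{proof}

\section{Sharpness of the conditions}\label{S:sharp}

Our negative results rest on one observation: as the parameters vary, the upper level of an optimal $(a,b)$-strategy cannot cross a region where $H$ is strictly concave.

\begin{lemma}\label{L:crossing}
Fix $X$ and $\omega$. Let $\beta(t)>0$ and $q(t)\ge0$ be continuous in $t\in[0,1]$, with $\Phi(q(t))>0$. Assume that the corresponding functions $H_t'(x)$ are jointly continuous on $[0,1]\times[0,\infty)$. Let $z>0$ be such that each $H_t'$ is strictly decreasing in a neighbourhood of $z$. If, for every $t$, some $(a_t,b_t)$-strategy is optimal, then either $b_t<z$ for all $t$, or $b_t>z$ for all $t$.
\end{lemma}

The continuity assumption holds if $q(t)$ is constant. It also holds if $d=0$, because $W^{(q)}(x)$ is jointly continuous in $q\ge0$ and $x\ge0$, and $Z$ solves $Z'=\theta Z-pW$ with $Z(0)=1$.

\begin{proof}
Say that $(a,b)$ is good at $t$ if it is a best pair and $H_t'\ge H_t'(b)$ on $[b,\infty)$. Let $S_-$ be the set of $t$ having a good pair with $b\le z$, and $S_+$ the set of $t$ having a good pair with $b\ge z$. By Lemma~\ref{L:criterion}(b), $(a_t,b_t)$ is good, so $S_-\cup S_+=[0,1]$.

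A best pair satisfies $\varphi\ee^{\varphi b}\le\xi\le1/J(0,\beta+1)\le H(\beta+1)$, so best pairs are bounded uniformly in $t$. They also satisfy $b-a>\min_t\beta(t)$. By joint continuity, a limit of good pairs is good. Thus $S_-$ and $S_+$ are closed.

Suppose that $(a,b)$ and $(a',b')$ are good at the same $t$, with $b\le z\le b'$. Neither $b$ nor $b'$ equals $z$, because $H_t'$ is strictly decreasing near $z$. On $[b,\infty)$ we have $H_t'\ge\xi$, and $H_t'$ is not constant on $[b,b']$. Hence $I(b,b')<0$, and $I(a',b')=\beta(t)>0$ forces $a'<b$. But then $I(a',b)>\beta(t)$, which contradicts \eqref{E:I}. So $S_-$ and $S_+$ are disjoint. As $[0,1]$ is connected, one of them is empty.
\end{proof}

As a first consequence, the criterion of Lemma~\ref{L:criterion}(a) is necessary if $(a,b)$-strategies are to remain optimal for all larger costs.

\begin{proposition}
Assume that some $(a,b)$-strategy is optimal for each cost in $[\beta,\infty)$. If the $(a,b)$-strategy is optimal for the cost $\beta$, then $H$ is convex on $[b,\infty)$.
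\end{proposition}

\begin{proof}
Otherwise, by the right-continuity of $H''$, the function $H'$ is strictly decreasing near some $z>b$. For the cost $z$, which exceeds $\beta$, every best pair has its upper level above $z$. This contradicts Lemma~\ref{L:crossing}, applied to the costs between $\beta$ and $z$.
\end{proof}

The next example shows that $(0,\ell]$ cannot be replaced by $(0,\ell)$ in condition (i). It also shows that, for any $\eta<1$, neither log-convexity on $(0,\eta\bar\ell]$ nor $\beta\ge\eta\beta_0$ is sufficient in general.

\begin{proposition}\label{P:one}
Let $X_t=t-MP_t$, where $P$ is a Poisson process of rate $1/2$. Take $q=1/2$, $p=2\ee^M$ and $d=0$. For large $M$, we have $\ell=M$, so the tail is log-convex on $(0,\ell)$, and there is a cost $\beta\in[M-2,M]$ for which no $(a,b)$-strategy is optimal. Moreover, as $M\to\infty$,
\[
\bar\ell=M+\ln2+o(1),\qquad\beta_0=M+\ln2-1+o(1).
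\]
\end{proposition}

\begin{proof}
The equations defining $\varphi$ and $\theta$ are $\varphi=1-\frac12\ee^{-\varphi M}$ and $\theta=p+1-\frac12\ee^{-\theta M}$. Thus $\varphi>1/2$, $M(1-\varphi)\to0$, $\theta>p$ and $\theta\sim p$. This gives the expansions of $\bar\ell$ and $\beta_0$.

By (F4), $W(x)=\ee^x$ on $[0,M]$ and $W'(M)=\ee^M-\frac12$. Solving $Z'=\theta Z-pW$, we obtain
\[
Z(x)=\frac{p\,\ee^x-\frac12\ee^{\theta(x-M)}}{\theta-1}\quad\text{on }[0,M],\qquad Z''(M-)=\frac{p^2-\theta^2}{2(\theta-1)}<0.
\]
So $Z''<0$ near some $z\in(M-\frac12,M)$, and $\ell\ge M$ by Lemma~\ref{L:convex}(a). On the other hand,
\[
k(M)-\varphi=\tfrac12\big(\ee^{-\varphi M}-\ee^{-M}\big)=o(\ee^{-M}),\qquad\frac{\varphi^2}{\theta-\varphi}\sim\tfrac12\ee^{-M}.
\]
Hence \eqref{E:k} holds at $x=M$, and $\ell=M$. The tail is constant on $(0,M)$.

For $\beta=M$, every best pair has $b>M>z$. For $\beta=M-2$, every best pair satisfies
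\[
\varphi\ee^{\varphi b}\le\xi\le\frac1{J(0,M-1)}\le Z(M-1)\le(1+o(1))\,\ee^{M-1},
\]
so $b\le M-1+o(1)<z$. By Lemma~\ref{L:crossing}, no $(a,b)$-strategy is optimal for some $\beta\in[M-2,M]$.
\end{proof}

Finally, the fourth moment in Corollary~\ref{C:smallq} cannot be replaced by any lower one.

\begin{proposition}\label{P:two}
Let $X$ have bounded variation, drift $1$ and L\'evy measure $\nu=\sum_{j\ge1}j\,16^{-j}\delta_{2^j}$. It has a positive mean and finite moments of every order less than $4$. For $d=0$ and any $p,\beta>0$, there are discount rates $q_n\to0$ for which no $(a,b)$-strategy is optimal.
\end{proposition}

\begin{proof}
The mean is $\mu=1-\sum_jj8^{-j}=41/49$, and $\sum_jj\,2^{(r-4)j}<\infty$ for $r<4$. By \eqref{E:moment}, $k_0(y)=o(y^{-3})$. Put $K_0=p/(\mu\Phi(p))\ge1$, $c_1=\beta/(2K_0)$ and $c_2=17\beta$. For $x=2^n$, we consider the discount rates $q=\psi(\varphi)$ with
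\[
c_1x^{-2}\le\varphi\le c_2x^{-2}.
\]
All estimates below are as $n\to\infty$, uniformly over this range. We have $\theta\to\Phi(p)$, $K\to K_0$, $k(x)=O(x^{-2})$ and $W(x)\le\ee^{\varphi x}/\mu=O(1)$.

\emph{A region of concavity.} Since $k$ is non-increasing, $W'(x+y)\le k(x)W(x)\ee^{k(x)y}$ for $y\ge0$. Hence $Z'(x)\le pk(x)W(x)/(\theta-k(x))$. By (F4), $W'(x-)=k(x)W(x)+nx^{-4}$. Therefore
\[
Z''(x-)\le\frac{pW(x)k(x)^2}{\theta-k(x)}-pnx^{-4}=\big(O(1)-pn\big)x^{-4}<0
\]
for large $n$. By (F4), $Z''(y-)$ is jointly continuous in $q$ and $y\in(x/2,x]$. By compactness, there is $z\in(3x/4,x)$ such that $Z''<0$ near $z$ for every $q$ in the range.

\emph{The smallest discount rate.} If $\varphi=c_1x^{-2}$, then $B(x)\to\ee\beta/4<\beta$. By Lemma~\ref{L:best}, every best pair has $b>x>z$.

\emph{The largest discount rate.} Let $\varphi=c_2x^{-2}$, and suppose that a best pair has $b\ge3x/4$. Take $y\in[x/4,x/2]$. The monotonicity of $k$ gives
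\[
Z'(y)\le k(y)Z(y)\le\big(\varphi+k_0(x/4)\big)Z(y)=\varphi\big(1+o(1/x)\big)Z(y),
\]
whereas $\xi=Z'(b)\ge\varphi Z(b)\ge\varphi\ee^{\varphi x/4}Z(y)$. Hence $1-Z'(y)/\xi\ge(c_2/4+o(1))/x$. It follows that $I(x/4,x/2)\ge c_2/16+o(1)>\beta$, which contradicts \eqref{E:I}. So every best pair has $b<3x/4<z$.

By Lemma~\ref{L:crossing}, for each large $n$ the range contains a discount rate $q_n$ for which no $(a,b)$-strategy is optimal, and $q_n\le\psi(c_24^{-n})\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APP07} F.~Avram, Z.~Palmowski and M.~R. Pistorius, On the optimal dividend problem for a spectrally negative L\'evy process, \emph{Ann. Appl. Probab.} \textbf{17} (2007), 156--180.

\bibitem{APP15} F.~Avram, Z.~Palmowski and M.~R. Pistorius, On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function, \emph{Ann. Appl. Probab.} \textbf{25} (2015), 1868--1935.

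\bibitem{AM} P.~Azcue and N.~Muler, Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model, \emph{Math. Finance} \textbf{15} (2005), 261--308.

\bibitem{CP} I.~Czarna and Z.~Palmowski, Dividend problem with Parisian delay for a spectrally negative L\'evy risk process, \emph{J. Optim. Theory Appl.} \textbf{161} (2014), 239--256.

\bibitem{DK} S.~Dayanik and I.~Karatzas, On the optimal stopping problem for one-dimensional diffusions, \emph{Stochastic Process. Appl.} \textbf{107} (2003), 173--212.

\bibitem{JS} M.~Jeanblanc-Picqu\'e and A.~N. Shiryaev, Optimization of the flow of dividends, \emph{Uspekhi Mat. Nauk} \textbf{50} (1995), no.~2, 25--46.

\bibitem{KKR} A.~Kuznetsov, A.~E. Kyprianou and V.~Rivero, The theory of scale functions for spectrally negative L\'evy processes, in \emph{L\'evy Matters II}, Lecture Notes in Math. 2061, Springer, 2012, 97--186.

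\bibitem{Kyp} A.~E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{KRS} A.~E. Kyprianou, V.~Rivero and R.~Song, Convexity and smoothness of scale functions and de Finetti's control problem, \emph{J. Theoret. Probab.} \textbf{23} (2010), 547--564.

\bibitem{LiP} B.~Li and Z.~Palmowski, Fluctuations of Omega-killed spectrally negative L\'evy processes, \emph{Stochastic Process. Appl.} \textbf{128} (2018), 3273--3299.

\bibitem{Lo08} R.~L. Loeffen, On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes, \emph{Ann. Appl. Probab.} \textbf{18} (2008), 1669--1680.

\bibitem{Lo09} R.~L. Loeffen, An optimal dividends problem with transaction costs for spectrally negative L\'evy processes, \emph{Insurance Math. Econom.} \textbf{45} (2009), 41--48.

\bibitem{LoP} R.~Loeffen and Z.~Palmowski, Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes, arXiv:2612.48233.

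\bibitem{LR} R.~L. Loeffen and J.-F. Renaud, De Finetti's optimal dividends problem with an affine penalty function at ruin, \emph{Insurance Math. Econom.} \textbf{46} (2010), 98--108.

\bibitem{Mata} D.~Mata, Impulse control in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy, arXiv:2508.21133.

\bibitem{MR} D.~Mata and J.-F. Renaud, Optimality of a barrier strategy in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy, arXiv:2409.13849.

\bibitem{R19} J.-F. Renaud, De Finetti's control problem with Parisian ruin for spectrally negative L\'evy processes, \emph{Risks} \textbf{7} (2019), article 73.

\bibitem{R23} J.-F. Renaud, A note on the optimal dividends problem with transaction costs in a spectrally negative L\'evy model with Parisian ruin, arXiv:2309.17152.

\end{thebibliography}

\end{document}
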